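# Prediction intervals of optimal length for the individual treatment effect from duplicate measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a prediction interval for the individual treatment effect can combine finite-sample coverage with the limiting length of the oracle interval. With one outcome per patient it cannot, even if the potential outcomes are known to be conditionally independent given the covariates. It can if the outcome is measured twice under the assigned treatment and measurements are independent given the patient. We prove that the distribution function of the effect differs from that of the difference between two unrelated patients by at most $\sqrt{V_1V_{-1}}/\pi$. Here $V_t$ is the mean log-ratio of an absolute between-patient difference to an absolute within-patient difference in arm $t$, and the constant is sharp. This yields a conformal interval that is valid for every learning algorithm, every error distribution and arbitrary unobserved patient characteristics. A second valid procedure attains the smallest possible limiting length at every distribution. This is the oracle length whenever the covariates explain the persistent differences between patients in one arm.

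## 1 Introduction

A parallel-group trial shows each patient under one treatment. A treatment decision for a new patient, however, concerns the difference between two outcomes of that same patient, the *individual treatment effect*. The distribution of this difference depends on how the two potential outcomes are related. A prediction interval must either allow for every such relation or rest on some information about it.

Kivaranovic et al. (2020) explored both options with the conformal method of Vovk et al. (2005). Their first interval is valid in finite samples under arbitrary dependence, but it is long. Their second is meant to gain from conditional independence of the errors. Their third can attain the length of the oracle, but it requires Gaussian errors and a consistent regression estimator, and its guarantee is asymptotic.

This division has persisted. Lei and Candès (2021) allow arbitrary dependence, and Zhang and Richardson (2025) describe how wide intervals must then be, building on the bounds of Makarov (1982) and Fan and Park (2010). Jonkers et al. (2024) and Bodik et al. (2025) obtain shorter intervals from assumptions on the dependence, and their guarantees also involve the accuracy of the fitted model. For observational studies there are further obstacles (Tao et al., 2026).

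We show that the division is unavoidable with one outcome per patient, and that a second measurement under the *same* treatment removes it. No patient has to cross over. The idea is that a patient characteristic that links the two potential outcomes must also link two measurements within each arm, and the latter link can be observed.

For correlations this idea is the attenuation inequality of Spearman (1904), and Senn (2016) explains the importance of replication for statements about individual response. Lee et al. (2023) use repeated measurements to control the second moment of the conditional miscoverage of an observable outcome. Johnson et al. (2024) use pairs of responses to assess a fitted model. Vandermeulen and Scott (2019), Zheng and Zhou (2026) and Newman (2026) study when a few replicates determine a mixing distribution. Our problem concerns the joint distribution of two outcomes that are never observed together, and our coverage guarantees do not need any mixing distribution to be identified.

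Section 2 contains the model and three results. Theorem 1 shows that conditional independence alone is of no use. Theorem 2 is the sharp inequality stated in the abstract. Theorem 3 describes the joint distributions that are compatible with duplicate measurements. Section 3 constructs a conformal interval (Theorem 4) and an interval of optimal limiting length (Theorem 5). Section 4 evaluates the gain in the Gaussian mixed model, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Duplicate measurements and the individual treatment effect

### 2.1 Notation and definitions

We write $t=1$ for treatment and $t=-1$ for control. A *patient* is a random triple $(X,P_1,P_{-1})$. The vector $X\in\mathbb R^d$ contains the observed covariates. The random probability measure $P_t$ on $\mathbb R$ is the unobserved distribution of this patient's outcome under $t$. The distribution $\Pi$ of the triple is called the *population* and is arbitrary. Given the patient,
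$$
Y_1,\ Y_1^*,\ Y_{-1},\ Y_{-1}^*\ \text{ are independent, and }\ Y_t,\,Y_t^*\sim P_t. \tag{1}
$$
The individual treatment effect is $\tau=Y_1-Y_{-1}$. The dataset $D_n$ consists of two independent samples, one for each arm $t$, of $n$ i.i.d. copies of $(X,Y_t,Y_t^*)$. We predict $\tau$ from $X$ for a new patient who is independent of $D_n$.

Model (1) does not restrict the distribution of $(X,Y_1,Y_{-1})$, because the $P_t$ may be point masses. It requires that whatever makes the potential outcomes dependent is also shared by the two measurements.

We call arm $t$ *explained* if $P_t$ is a function of $X$. If one arm is explained, then $Y_1$ and $Y_{-1}$ are conditionally independent given $X$. Conversely, every distribution with this property arises from a population in which both arms are explained.

**Definition 1.** A procedure assigns to $D_n$ and $x$ a closed interval $\Gamma_{D_n}(x)$, measurably and possibly with external randomization. It is *valid* at level $1-\alpha$, where $0<\alpha<1$, if $\mathbb P(\tau\in\Gamma_{D_n}(X))\ge1-\alpha$ for every population.

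**Definition 2.** Two populations are *equivalent* if they give the same distribution to $(X,Y_t,Y_t^*)$ for each $t$. A *rule* is an interval $\Gamma(x,U)$, where $U$ is uniform on $[0,1]$ and independent of the patient and the outcomes. Its length is $\mathbb E|\Gamma(X,U)|$. The *oracle length* at $\Pi$ is the infimum of the lengths of rules with coverage at least $1-\alpha$ under $\Pi$. We write $L(\Pi)$ for the infimum over rules that have this coverage under every population equivalent to $\Pi$.

Fix a measurable function $\hat f(x,t)$, for example zero or a regression estimate from separate data. The residuals of a patient are $R_t=Y_t-\hat f(X,t)$ and $R_t^*=Y_t^*-\hat f(X,t)$. We write $R_t'$ for the residual of a second, independent patient.

**Definition 3.** The *logarithmic reliability* of arm $t$ is
$$
V_t=\int_0^\infty\frac{v_t(s)}{s}\,ds,\qquad
v_t(s)=\mathbb E\cos\big(s(R_t-R_t^*)\big)-\mathbb E\cos\big(s(R_t-R_t')\big).
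$$

Lemma 1 in the appendix shows that $v_t\ge0$, so $V_t\in[0,\infty]$. It also shows that
$$
V_t=\mathbb E\log|R_t-R_t'|-\mathbb E\log|R_t-R_t^*| \tag{2}
$$
whenever both logarithms are integrable. If $(R_t,R_t^*)$ is Gaussian with correlation $r$, then $V_t=-\frac12\log(1-r)$.

### 2.2 Theoretical results

We begin with trials that have no duplicates. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 1.** *Suppose that a procedure uses one outcome per patient and has coverage at least $1-\alpha$ whenever both arms are explained. Then it has this coverage under every distribution of $(X,Y_1,Y_{-1})$ for which $X$ has no atoms.*

*In particular, suppose that $X$ has no atoms and $Y_t=f(X,t)+e_t$, where each $e_t$ is standard normal and independent of $X$. Then $\mathbb E|\Gamma_{D_n}(X)|\ge4z_\alpha$ for every $n$. This is $\sqrt2$ times the oracle length for independent errors.*

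The proof is an instance of the sample–resample argument (Barber, 2020; Angelopoulos, Barber and Bates, 2024). The factor $\sqrt2$ that Theorem 3 of Kivaranovic et al. (2020) saves asymptotically can therefore not be saved in finite samples.

Theorem 2 of that paper claims that, under conditional independence, arm-wise intervals of level $\sqrt{1-\alpha}$ can be subtracted to give level $1-\alpha$. This claim is false. Its proof applies Jensen's inequality to the product function, which is not convex. For a counterexample, take $\alpha/2<\beta<\min\{1/2,\,1-\sqrt{1-\alpha}\}$. Let $X$ be uniform on $[0,1]$, let the errors be independent and uniform on $[-1,1]$, and set
$$
f(x,1)=5\cdot\mathbf 1\{x<\beta\},\qquad f(x,-1)=5\cdot\mathbf 1\{x>1-\beta\}.
$$
In each arm, $[-1,1]$ has coverage $1-\beta>\sqrt{1-\alpha}$. The difference $[-2,2]$ has coverage $1-2\beta<1-\alpha$.

The next theorem is the basis of our conformal interval. It compares the unobservable difference $R_1-R_{-1}$ within one patient with the observable difference $R_1-R_{-1}'$ between two patients.

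**Theorem 2.** *Let $V_1,V_{-1}<\infty$. Then*
$$
\sup_{z\in\mathbb R}\big|\mathbb P(R_1-R_{-1}\le z)-\mathbb P(R_1-R_{-1}'\le z)\big|\le\frac1\pi\sqrt{V_1V_{-1}}, \tag{3}
$$
*and for every interval $I$,*
$$
\mathbb P(R_1-R_{-1}\in I)\ge\mathbb P(R_1-R_{-1}'\in I)-\frac2\pi\sqrt{V_1V_{-1}}. \tag{4}
$$
*Equality in (3) holds for a population with $V_1=V_{-1}=1/4$. Neither constant can be reduced, even if we fix arbitrary positive continuous densities for $R_1$ and $R_{-1}$, and fix the point $z$ or a bounded interval $I$ of positive length.*

With $\hat f=0$, inequality (3) bounds the distribution function of $\tau$ itself. At $z=0$ it bounds the gap between the probability of individual benefit and the Mann–Whitney parameter, whose disagreement was pointed out by Hand (1992). For example, suppose that both arms have the same Gaussian outcome distribution. The marginals then allow every value of $\mathbb P(\tau>0)$ in $[0,1)$. If the duplicates are jointly Gaussian with correlation $1/2$, then (3) gives $|\mathbb P(\tau>0)-1/2|<0.111$.

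Theorem 2 uses one number from each arm. We now use the whole distribution of the duplicates. Let $\bar P_{t,x}$ be the distribution of $Y_t$ given $X=x$. We call a distribution $\mu$ of $(X,Y_1,Y_{-1})$ *admissible* if its $(X,Y_t)$-marginals are those of $\Pi$ and
$$
\big(\mathbb E_\mu[g_1(X,Y_1)\,g_{-1}(X,Y_{-1})]\big)^2\le\prod_{t=\pm1}\mathbb E\big[g_t(X,Y_t)\,g_t(X,Y_t^*)\big] \tag{5}
$$
for all bounded measurable $g_1,g_{-1}$.

We say that $\Pi$ has *weak heterogeneity* if, given $X=x$, the pair $(Y_t,Y_t^*)$ has a density
$$
1+\sum_{i\ge1}\phi_{t,i}(x,y)\,\phi_{t,i}(x,y^*)
$$
with respect to $\bar P_{t,x}\otimes\bar P_{t,x}$, where $|\phi_{t,i}|\le\beta_{t,i}$ for constants with $\sum_t(\sum_i\beta_{t,i})^2\le1$. We regard $\phi_t=(\phi_{t,i})_i$ as a vector in $\ell^2$.

**Theorem 3.** *(i) Under every population equivalent to $\Pi$, the distribution of $(X,Y_1,Y_{-1})$ is admissible.*

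*(ii) Suppose that one arm is explained or that $\Pi$ has weak heterogeneity. Then every admissible distribution arises from a population equivalent to $\Pi$. In the first case there is only one admissible distribution. In the second case the admissible distributions are exactly those whose conditional density with respect to $\bar P_{1,x}\otimes\bar P_{-1,x}$ is*
$$
1+\big\langle\phi_1(x,y_1),\,A(x)\,\phi_{-1}(x,y_{-1})\big\rangle, \tag{6}
$$
*where $A(x)$ is a measurable family of operators on $\ell^2$ of norm at most one.*

Contractions are a familiar description of cross-covariances (Olkin and Pukelsheim, 1982). The point of (ii) is that each one is realized by random *probability measures* with the prescribed duplicate distributions.

## 3 Prediction-interval procedures

### 3.1 A conformal interval with a reliability correction

We take a conformal quantile of differences between unrelated patients and raise its rank by an estimate of the loss in (4). For a finite-sample guarantee the logarithm must be truncated. Choose $0<h\le b$ and set
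$$
\omega(s)=\min\Big\{b,\frac1s,\frac1{hs^2}\Big\},\qquad
\lambda(y)=\int_0^\infty(1-\cos sy)\,\omega(s)\,ds,\qquad
M=\frac2\pi\sup_y\lambda(y).
$$
Since $\int_0^\infty\omega=2+\log(b/h)$, we have $M\le\frac4\pi(2+\log(b/h))$.

Fit $\hat f$ by any algorithm on one part of the data. Divide the remaining patients, in their given order, into $m$ blocks with two patients from each arm. In block $i$ and arm $t$, let $R_{t,i},R^*_{t,i}$ be the residuals of the first patient, and let $R'_{t,i}$ be the first residual of the second patient. Define
$$
S_i=|R_{1,i}-R_{-1,i}|,\qquad
W_i=\frac1\pi\sum_{t=\pm1}\big\{\lambda(R_{t,i}-R'_{t,i})-\lambda(R_{t,i}-R^*_{t,i})\big\},
$$
$$
K=\Big\lceil(1-\alpha)(m+1)+\sum_{i=1}^mW_i+M+\frac{M^2}{4\alpha}\Big\rceil.
$$
Let $\hat q$ be the $\max\{K,1\}$-th smallest of $S_1,\dots,S_m$, with $\hat q=\infty$ if $K>m$. If $\hat q+h\le b$, set
$$
\Gamma^C_{D_n}(x)=\hat f(x,1)-\hat f(x,-1)+[-\hat q-2h,\ \hat q+2h].
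$$
Otherwise set $\Gamma^C_{D_n}(x)=\mathbb R$.

**Theorem 4.** *(i) The procedure $\Gamma^C$ is valid for all $m$, $b$, $h$ and every fitting algorithm. Conditionally on $\hat f$,*
$$
\frac{\mathbb EK}{m+1}\le1-\alpha+\frac{V_1+V_{-1}}\pi+\frac{1+M+M^2/(4\alpha)}{m+1}. \tag{7}
$$

*(ii) Suppose that $P_t$ is the distribution of $f(X,t)+e_t$, where $e_1,e_{-1}$ are independent errors with fixed square-integrable densities. Let $b=1/h=m\to\infty$, and suppose that*
$$
\varepsilon_t^2=\mathbb E\big[(\hat f(X,t)-f(X,t))^2\mid\hat f\big]\to0
$$
*in probability for both $t$. If $|e_1-e_{-1}|$ has a unique $(1-\alpha)$-quantile $q$, then $|\Gamma^C_{D_n}(X)|\to2q$ in probability. For symmetric unimodal errors, $2q$ is the oracle length.*

Thus consistency of $\hat f$ affects the length but is not needed for coverage. In the setting of (ii), the last term of (7) is $O(\log^2m/m)$. The proof gives $V_t\le\varepsilon_t^2/2$ for standard normal errors and $V_t\le\varepsilon_t^2$ for Laplace errors of variance one. In these cases estimation error enters (7) only through its square.

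The difference $R_t-R_t^*=Y_t-Y_t^*$ involves neither $X$ nor $\hat f$. The proof of validity is unchanged if $\lambda(R_{t,i}-R^*_{t,i})$ is replaced by a known non-negative lower bound for $\mathbb E\lambda(Y_t-Y_t^*)$. Two such numbers can therefore take the place of the duplicates.

### 3.2 An interval of optimal length

The conformal interval has constant width and uses only part of the information in the duplicates. The next procedure uses all of it. It optimizes against a confidence set, a device familiar from testing (Berger and Boos, 1994).

At *resolution* $j$, divide $[-j,j)^d$ into half-open dyadic cubes of side $2^{-j}$. These cubes and the rest of $\mathbb R^d$ are the *cells*. Divide $\mathbb R$ into *bins* in the same way. For a cell $c$ and bins $a,a'$, a population determines the tables
$$
N_{t,c}(a,a')=\mathbb P(X\in c,\,Y_t\in a,\,Y_t^*\in a'),\qquad
C_c(a,a')=\mathbb P(X\in c,\,Y_1\in a,\,Y_{-1}\in a').
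$$
We collect them in an array $\Sigma=(\Sigma_c)_c$, where
$$
\Sigma_c=\begin{pmatrix}N_{1,c}&C_c\\ C_c^\top&N_{-1,c}\end{pmatrix}.
$$
An array is *attainable* if it comes from some population. It is *semidefinite* if the entries of all the $C_c$ together sum to one and each $\Sigma_c$ is positive semidefinite, has non-negative entries and annihilates $(\mathbf 1,-\mathbf 1)^\top$. Attainable arrays are semidefinite, because $\Sigma_c=\mathbb E[\mathbf 1\{X\in c\}\,pp^\top]$, where $p$ lists the bin probabilities of $P_1$ and $P_{-1}$.

A *grid rule* $G$ is a random map from cells to closed intervals with endpoints in $2^{-j}\mathbb Z\cap[-j,j]$. Its miscoverage is at most
$$
\operatorname{err}(G,\Sigma)=\sum_{c,a,a'}C_c(a,a')\,\mathbb P\big(a-a'\not\subseteq G(c)\big),
$$
where $a-a'=\{y-y':y\in a,\ y'\in a'\}$. The procedure $\Gamma^O$ has three steps.

1. Let $j_n$ be the largest resolution with at most $\sqrt n$ triples $(c,a,a')$. Compute the empirical tables $\hat N_t$.
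2. Set $\eta_n=n^{-1/4}+\sqrt{2\log(2n^2)/n}$. Let $\mathcal S_n$ be the set of attainable arrays with $\|N_t-\hat N_t\|_1\le\eta_n$ for both $t$, where the norm sums over all triples.
3. Among the grid rules with $\operatorname{err}(G,\Sigma)\le\alpha-n^{-2}$ for all $\Sigma\in\mathcal S_n$, use one whose mean length over the covariates of the treated patients is smallest.

If there is no such resolution or no such rule, report $\mathbb R$. The *relaxed* procedure uses semidefinite arrays in step 2. Step 3 is then a convex problem whose constraint is evaluated by a semidefinite program.

**Theorem 5.** *(i) Every valid procedure satisfies $\mathbb E|\Gamma_{D_n}(X)|\ge L(\Pi)$ for all $n$ and $\Pi$. Moreover, for $\epsilon>0$, no sequence of valid procedures has $\mathbb E[|\Gamma_{D_n}(X)|\mid D_n]\le L(\Pi)-\epsilon$ with probability tending to one.*

*(ii) The procedure $\Gamma^O$ is valid for every $n$, and for every population $\Pi$,*
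$$
\mathbb E\big[|\Gamma^O_{D_n}(X)|\,\big|\,D_n\big]\to L(\Pi)\quad\text{almost surely}. \tag{8}
$$
*If one arm is explained, then $L(\Pi)$ is the oracle length.*

*(iii) The relaxed procedure is valid for every $n$. It satisfies (8) if one arm is explained or $\Pi$ has weak heterogeneity.*

Part (ii) requires no smoothness, moments or densities. The scale and shape of the errors may depend on $X$ and $t$ in any way.

## 4 The Gaussian mixed model

Let $P_t=N(f(X,t)+\theta_t,\,1-r)$, where $0<r<1$ and each unobserved patient effect $\theta_t$ is $N(0,r)$ given $X$. The joint distribution of $\theta_1$ and $\theta_{-1}$ is arbitrary. The error $Y_t-f(X,t)$ is standard normal, and $r$ is its test–retest correlation.

**Proposition 1.** *In this model, $2z_\alpha\sqrt{2+2r}\le L(\Pi)\le2q$ for every $q>0$ such that*
$$
2\Phi\Big(\frac{-q}{\sqrt{2+2r}}\Big)+\frac1\pi\Big(\frac{2r}{1-r}\Big)^{3/2}\frac{e^{-u^2/2}}{u^4}\le\alpha,\qquad u=\frac q{2\sqrt r}.
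$$

The table gives limiting half-lengths for $\alpha=0.1$ and covariates without atoms. The first row assumes a consistent estimator and absolute residual scores. The second follows from Theorem 1, and the third from Theorem 5 and Proposition 1.

| | $r=0$ | $r=1/4$ | $r=1/2$ |
|---|---|---|---|
| Difference of two arm-wise 95% intervals | 3.92 | 3.92 | 3.92 |
| Any valid procedure with one measurement | at least 3.28 | at least 3.28 | at least 3.28 |
| $\Gamma^O$ with two measurements | 2.33 | between 2.60 and 2.61 | between 2.84 and 2.91 |

The gain thus persists when half of the unexplained variance is due to unobserved patient characteristics. The procedure does not use normality, which serves here only to evaluate its length.

## 5 Discussion

With one outcome per patient, a finite sample cannot distinguish noise from an irregular regression function. This is why independence of the noise cannot be exploited. A duplicate measurement separates the two, and it also reveals the influence of characteristics that were never recorded.

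Model (1) is the substantive assumption. It holds by design if the visit times are drawn independently from a common window and $\tau$ compares the patient's two potential trajectories at independent times from that window. In that case $P_t$ is the distribution of the trajectory under $t$ at a random time. For two potential outcomes on the very same occasion, (1) assumes that the part of the noise that changes between duplicates is independent across treatments. This cannot be tested. We make no assumption on the sign of the dependence caused by persistent characteristics, so an analyst who knows it to be positive may obtain shorter intervals.

Both procedures are intended for large trials. The conformal interval is simple, but its correction is useful only when the residual reliability is small. In the Gaussian model, $(V_1+V_{-1})/\pi$ reaches $0.1$ at about $r=0.27$. The optimal procedure has no such restriction, but its grid grows exponentially with $d$, and we have not established a rate in (8). We also do not know how much the semidefinite relaxation loses outside the cases of Theorem 5(iii). Finally, coverage is averaged over the population, as is usual for conformal methods.

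## Appendix A Proofs of the results

### A.1 Proof of Theorem 1

Let $\mu$ be a distribution of $(X,Y_1,Y_{-1})$ under which $X$ has no atoms. Draw a list of $k$ independent triples from $\mu$. Given the list, define a population by choosing an entry uniformly and letting $P_t$ be the point mass at its $Y_t$. The covariates in the list are almost surely distinct, so both arms are explained. The miscoverage is therefore at most $\alpha$ given the list, and hence unconditionally.

The trial and the new patient use $2n+1$ independent indices into the list. Given that these indices are distinct, the selected triples are i.i.d. from $\mu$. Hence
$$
\mathbb P_\mu(\tau\notin\Gamma_{D_n}(X))\cdot\mathbb P(\text{the indices are distinct})\le\alpha.
$$
Letting $k\to\infty$ proves the first claim.

For the second claim, the choice $e_{-1}=-e_1$ leaves the distribution of the observed data unchanged. Under this choice, $\tau-f(X,1)+f(X,-1)$ is $N(0,4)$ and independent of $X$ and the interval. Let $\psi$ be the $N(0,4)$ density and $c=\psi(2z_\alpha)$. The integral $\int_I(\psi-c)$ is largest for $I=[-2z_\alpha,2z_\alpha]$, so
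$$
\int_I\psi-c|I|\le1-\alpha-4cz_\alpha
$$
for every interval $I$. Apply this to the recentered interval, take expectations and use the first claim. ∎

### A.2 Proof of Theorem 2

Let $\varphi_t(s)$ be the conditional expectation of $e^{isR_t}$ given the patient.

**Lemma 1.** *We have $v_t(s)=\mathbb E|\varphi_t(s)-\mathbb E\varphi_t(s)|^2$, and (2) holds when both logarithms are integrable. The difference $\Delta(s)$ of the characteristic functions of $R_1-R_{-1}$ and $R_1-R'_{-1}$ satisfies*
$$
|\Delta(s)|\le\sqrt{v_1(s)\,v_{-1}(s)}. \tag{9}
$$

*Proof.* By (1), the characteristic functions of $R_t-R_t^*$ and $R_t-R_t'$ are $\mathbb E|\varphi_t|^2$ and $|\mathbb E\varphi_t|^2$. This gives the formula for $v_t$. In the same way,
$$
\Delta=\mathbb E\big[(\varphi_1-\mathbb E\varphi_1)\,\overline{(\varphi_{-1}-\mathbb E\varphi_{-1})}\big],
$$
and (9) is the Cauchy–Schwarz inequality.

For $\eta>0$, differentiation in $y$ shows that $\int_0^\infty e^{-\eta s}(1-\cos sy)s^{-1}ds=\frac12\log(1+y^2/\eta^2)$. Tonelli's theorem, applied to each of the two differences, gives
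$$
\int_0^\infty e^{-\eta s}\frac{v_t(s)}s\,ds
=\tfrac12\mathbb E\log\big(\eta^2+(R_t-R_t')^2\big)-\tfrac12\mathbb E\log\big(\eta^2+(R_t-R_t^*)^2\big).
$$
Let $\eta\downarrow0$, using monotone convergence on the left and dominated convergence on the right. ∎

We now prove the theorem. Let $d(z)$ be the difference of the two probabilities in (3). At points where both distribution functions are continuous, the inversion formula of Gil-Pelaez (1951) gives
$$
d(z)=-\frac1\pi\lim_{\eta\downarrow0}\int_\eta^{1/\eta}\frac{\operatorname{Im}(e^{-isz}\Delta(s))}s\,ds.
$$
By (9) and the Cauchy–Schwarz inequality for the measure $ds/s$, we obtain $|d(z)|\le\sqrt{V_1V_{-1}}/\pi$. Such points are dense, so the bound holds for all $d(z)$ and all left limits $d(z-)$. This proves (3) and (4).

For sharpness, take $X$ constant and $\hat f=0$, and let $\xi$ be a fair random sign. Let $P_t$ have density $\bar p_t+\epsilon\xi u_t'$. Here $\bar p_t$ is a fixed density, and $u_t$ is a smooth function that vanishes at $\pm\infty$ and whose derivative satisfies $\epsilon|u_t'|\le\bar p_t$. Then $R_t$ has density $\bar p_t$. Writing $\mathcal Fu(s)=\int e^{isy}u(y)\,dy$, we have
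$$
V_t=\epsilon^2\int_0^\infty\frac{|\mathcal Fu_t'(s)|^2}s\,ds,\qquad
d(z)=\epsilon^2\int u_1(y+z)\,u_{-1}'(y)\,dy. \tag{10}
$$

First let both $\bar p_t$ be the standard Cauchy density, and take
$$
\epsilon=1,\qquad u_1(y)=\frac y{\pi(1+y^2)},\qquad u_{-1}(y)=\frac{-1}{\pi(1+y^2)}.
$$
Then $|u_t'|\le\bar p_t$ and $|\mathcal Fu_t'(s)|=se^{-s}$ for $s>0$. Hence $V_t=1/4$ and
$$
d(0)=\frac2{\pi^2}\int\frac{y^2}{(1+y^2)^3}\,dy=\frac1{4\pi},
$$
which is equality in (3).

Next let the $\bar p_t$ be arbitrary positive continuous densities. Choose a smooth real function $\chi$ of compact support with $\int\chi^2=1$. For $s_0>0$, $\gamma\in\mathbb R$ and $k>0$, put
$$
u_1(y)=\chi(y/k)\cos(s_0y),\qquad u_{-1}(y)=\chi(y/k)\cos(s_0y+\gamma).
$$
For each $k$, a sufficiently small $\epsilon>0$ is permitted. We have
$$
\mathcal Fu_{-1}(s)=\frac k2\big\{e^{i\gamma}\mathcal F\chi(k(s+s_0))+e^{-i\gamma}\mathcal F\chi(k(s-s_0))\big\},
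$$
and the same formula with $\gamma=0$ holds for $u_1$. The function $\mathcal F\chi$ decays rapidly and $\int|\mathcal F\chi|^2=2\pi$. Therefore (10) gives $V_t/(\epsilon^2k)\to\pi s_0/2$ as $k\to\infty$.

In the second integral of (10), write the product of cosine and sine as a sum and apply the Riemann–Lebesgue lemma. This gives $d(z)/(\epsilon^2k)\to(s_0/2)\sin(s_0z-\gamma)$, and hence
$$
\frac{d(z)}{\sqrt{V_1V_{-1}}}\to\frac1\pi\sin(s_0z-\gamma).
$$
For a given $z$, take $\gamma=s_0z-\pi/2$. For an interval with endpoints $z_1<z_2$, take $s_0=\pi/(z_2-z_1)$ and $\gamma=s_0z_1-\pi/2$. Then $(d(z_2)-d(z_1))/\sqrt{V_1V_{-1}}\to-2/\pi$. ∎

### A.3 Proof of Theorem 3

(i) Under an equivalent population, put $G_t=\int g_t(X,y)\,P_t(dy)$. By (1), inequality (5) reads $(\mathbb EG_1G_{-1})^2\le\mathbb EG_1^2\,\mathbb EG_{-1}^2$, which holds by Cauchy–Schwarz.

(ii) Suppose that arm $t$ is explained. The right side of (5) vanishes whenever $\mathbb E[g_t(X,Y_t)\mid X]=0$. Thus $Y_1$ and $Y_{-1}$ are conditionally independent given $X$ under every admissible $\mu$. This determines $\mu$, and by (i) it is the distribution under $\Pi$.

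Now assume weak heterogeneity. The duplicate densities integrate to one, so $\int\phi_{t,i}\,d\bar P_{t,x}=0$ for all $i$. For a bounded function $k$ on $\mathbb R$, put
$$
B_{t,x}k=\int k(y)\,\phi_t(x,y)\,\bar P_{t,x}(dy)\in\ell^2.
$$
Let $\mu$ be admissible. Apply (5) to $g_t(x,y)=\mathbf 1_E(x)\big(k_t(y)-\int k_t\,d\bar P_{t,x}\big)$, and bound the geometric mean by the arithmetic mean. Since the Borel set $E$ is arbitrary,
$$
2\operatorname{Cov}_\mu\big(k_1(Y_1),k_{-1}(Y_{-1})\mid X=x\big)\le\|B_{1,x}k_1\|^2+\|B_{-1,x}k_{-1}\|^2
$$
for almost every $x$. This holds simultaneously for all rational linear combinations $k_t$ of bin indicators, and by continuity for all real ones. Rescaling shows that the absolute covariance is at most $\|B_{1,x}k_1\|\,\|B_{-1,x}k_{-1}\|$.

The covariance is thus a bilinear form of norm at most one in these two vectors. It equals $\langle B_{1,x}k_1,A(x)B_{-1,x}k_{-1}\rangle$ for a contraction $A(x)$, which we extend by zero on the orthogonal complement. Gram–Schmidt orthogonalization of the images of the bin indicators gives a measurable version. Products of bins determine a measure, so (6) follows.

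Conversely, let $A(x)$ be given and fix $x$. We may assume that some $\beta_{t,i}$ is positive. Since $\|A(x)\|\le1$, there are jointly Gaussian sequences $\zeta_1,\zeta_{-1}$, each with independent standard normal entries, such that $\mathbb E\zeta_{1,i}\zeta_{-1,j}=A_{ij}(x)$. Put
$$
Z_t(y)=\sum_i\zeta_{t,i}\,\phi_{t,i}(x,y),\qquad
H^2=\sum_t\Big(\sum_i\beta_{t,i}|\zeta_{t,i}|\Big)^2,\qquad
\nu^2=\mathbb EH^2.
$$
Then $|Z_t|\le H$, and $0<\nu\le1$ by Minkowski's inequality. Draw $(\zeta_1,\zeta_{-1})$ from the Gaussian distribution reweighted by $H^2/\nu^2$, and set
$$
P_t(dy)=\big(1+\nu Z_t(y)/H\big)\,\bar P_{t,x}(dy).
$$
These are probability measures. The reweighted distribution is invariant under a change of all signs, so $\nu Z_t/H$ has mean zero. The weight cancels in second moments, so the processes $\nu Z_t/H$ have the covariances and cross-covariances of the original Gaussian processes $Z_t$. The population thus has the prescribed duplicate densities and the cross density (6). The construction is measurable in $x$, and (i) shows that the resulting distribution is admissible. ∎

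### A.4 Proof of Theorem 4

(i) Condition on $\hat f$. The blocks are i.i.d., $|W_i|\le M$, and
$$
w:=\mathbb EW_i=\frac1\pi\int_0^\infty\omega(s)\big(v_1(s)+v_{-1}(s)\big)\,ds\in\Big[0,\frac{V_1+V_{-1}}\pi\Big].
$$
This gives (7).

For $0\le q\le b-h$, let $\psi_q$ be the convolution of the indicator of $[-q-h,q+h]$ with the uniform density on $[-h,h]$. It lies between the indicators of $[-q,q]$ and $[-q-2h,q+2h]$, and
$$
\psi_q(y)=\frac2\pi\int_0^\infty\cos(sy)\,\frac{\sin((q+h)s)\sin(hs)}{hs^2}\,ds.
$$
The fraction is at most $\omega(s)$ in absolute value. By (9),
$$
\big|\mathbb E\psi_q(R_1-R_{-1})-\mathbb E\psi_q(R_1-R'_{-1})\big|\le\frac2\pi\int_0^\infty\omega\sqrt{v_1v_{-1}}\,ds\le w.
$$
Introduce an additional independent block $m+1$. Its score has the distribution of $|R_1-R'_{-1}|$, so
$$
\mathbb P(|R_1-R_{-1}|>q+2h)\le\mathbb P(S_{m+1}>q)+w.
$$
The new patient and the additional block are independent of $\hat q$, and the interval $\mathbb R$ never fails. Consequently,
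$$
\mathbb P(\tau\notin\Gamma^C_{D_n}(X))\le\mathbb P(S_{m+1}>\hat q)+w\,\mathbb P(K\le m). \tag{11}
$$

Put $\sigma^2=M^2/(m+1)$, $\alpha'=\alpha-\sigma^2/(4\alpha)$ and $\bar W=(m+1)^{-1}\sum_{i=1}^{m+1}W_i$. As in conformal risk control (Angelopoulos et al., 2024), we bound the unobserved term $W_{m+1}$ by $M$. This gives
$$
K\ge\kappa:=(m+1)(1-\alpha'+\bar W).
$$
In particular, $K\le m$ implies $\bar W<\alpha'$.

If $S_{m+1}>\hat q$, then at least $\kappa$ scores are strictly smaller than $S_{m+1}$. At most $(m+1-\kappa)_+$ of the $m+1$ scores can have this property. Since $\kappa$ is symmetric in the blocks, exchangeability gives $\mathbb P(S_{m+1}>\hat q)\le\mathbb E(\alpha'-\bar W)_+$. The right side of (11) is therefore at most
$$
\mathbb E\big[(\alpha'+w-\bar W)\mathbf 1\{\bar W<\alpha'\}\big]
\le\mathbb E(\alpha'+w-\bar W)_+
\le\frac{\alpha'+\sqrt{\alpha'^2+\sigma^2}}2=\alpha.
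$$
The second inequality uses $y_+=(y+|y|)/2$ and the fact that $w-\bar W$ has mean zero and variance at most $\sigma^2$. The equality uses $\alpha'^2+\sigma^2=(\alpha+\sigma^2/(4\alpha))^2$.

(ii) Here $\varphi_t(s)=\mathbb E[e^{ise_t}]\,e^{is(f(X,t)-\hat f(X,t))}$, so Lemma 1 gives
$$
v_t(s)\le|\mathbb Ee^{ise_t}|^2\min\{1,s^2\varepsilon_t^2\}.
$$
The characteristic function of $e_t$ is square-integrable by Plancherel's theorem. Dominated convergence yields $V_t\to0$, and hence $w\to0$, in probability. The same bound gives $V_t\le\varepsilon_t^2\int_0^\infty s|\mathbb Ee^{ise_t}|^2ds$. This integral is $1/2$ for standard normal errors and $1$ for Laplace errors of variance one.

Since $M=O(\log m)$, Chebyshev's inequality gives $K/m\to1-\alpha$ in probability. The conditional distribution function of $S_i$ converges uniformly, in probability, to the continuous distribution function of $|e_1-e_{-1}|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, so does the empirical one. Hence $\hat q\to q$ in probability, and the limit of the length follows.

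If both errors are symmetric and unimodal, so is their difference. The argument at the end of Section A.1 then shows that $2q$ is the oracle length. ∎

### A.5 Proof of Theorem 5

Write $L=L(\Pi)$. Under every equivalent population,
$$
\mathbb P(|\tau|>\rho)\le\sum_t\mathbb P(|Y_t|>\rho/2), \tag{12}
$$
and the right side is the same for all of them. Fix $\rho$ such that it is at most $\alpha/2$. The rule $[-\rho,\rho]$ shows that $L<\infty$. We need two lemmas.

**Lemma 2.** *For every $\epsilon>0$ there are $\delta>0$, a resolution $j$ and a grid rule $G$ of length at most $L+5\epsilon$ such that $\operatorname{err}(G,\Sigma)\le\alpha-\delta$ for the array of every population equivalent to $\Pi$.*

*Proof.* Take a rule from the definition of $L$ with length at most $L+\epsilon$. Replace it by $[-\rho,\rho]$ with a small positive probability. The length is then at most $L+2\epsilon$, and the miscoverage is at most $\alpha-4\delta$ for some $\delta>0$, under every equivalent population. By (12), we can clip the endpoints to a large bounded interval while losing at most $\delta$ in coverage. Call the clipped endpoints $l(X,U)$ and $u(X,U)$.

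Let $l_j,u_j$ be their conditional expectations given $U$ and the cell of $X$ at resolution $j$. They converge to $l,u$ by the martingale convergence theorem. Choose $j$ so large that $2^{1-j}\le\epsilon/2$ and each of the events
$$
\{\max(|l_j-l|,|u_j-u|)>\epsilon/2\},\qquad\{(Y_1,Y_{-1})\notin[-j,j)^2\}
$$
has probability at most $\delta$. One $j$ works for all equivalent populations, since they share the distributions of $(X,U)$ and of each $Y_t$.

Let $G$ be $[l_j-\epsilon,u_j+\epsilon]$, rounded outward to the grid. For large $j$ this is a grid rule. Its length is at most $L+5\epsilon$, because $\mathbb E(u_j-l_j)=\mathbb E(u-l)$. Outside the two events, the bins $a\ni Y_1$ and $a'\ni Y_{-1}$ satisfy $a-a'\subseteq[\tau-\epsilon/2,\tau+\epsilon/2]$. Then $\tau\in[l,u]$ implies $a-a'\subseteq G$. Hence $\operatorname{err}(G,\Sigma)\le\alpha-\delta$. ∎

An array at one resolution gives an array at each coarser resolution by summing entries. This preserves attainability and semidefiniteness, and it does not increase $\ell^1$-distances.

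**Lemma 3.** *Consider attainable arrays, at resolutions tending to infinity, whose tables $N_t$ have $\ell^1$-distance tending to zero from those of $\Pi$. There are a subsequence and a population $\Pi'$ equivalent to $\Pi$ such that, at every fixed resolution, the coarsened arrays converge to the array of $\Pi'$. The same holds for semidefinite arrays under either hypothesis of Theorem 3(ii).*

*Proof.* Let $\Omega$ be the space of decreasing sequences of bins, one from each resolution, with the product topology. Define $\Xi$ in the same way from the cells. Both spaces are compact and metrizable, and each bin or cell corresponds to a set that is both open and closed. The map that sends a point to the sequence containing it is injective and Borel. It therefore identifies $\mathbb R$ and $\mathbb R^d$ with Borel subsets of $\Omega$ and $\Xi$.

In the attainable case, regard the underlying populations as distributions on the compact space $\Xi\times\mathcal P(\Omega)^2$, where $\mathcal P(\Omega)$ denotes the probability measures on $\Omega$. A subsequence converges weakly to some $\Pi'$. Each table entry is the expectation of a continuous function $\mathbf 1\{X\in c\}P_t(a)P_{t'}(a')$, so the coarsened arrays converge.

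The tables $N_t$ of $\Pi'$ are those of $\Pi$ at every resolution. Thus $(X,Y_t,Y_t^*)$ has the same distribution under both. In particular, $X\in\mathbb R^d$ and $P_t(\mathbb R)=1$ almost surely under $\Pi'$, so $\Pi'$ is a population equivalent to $\Pi$.

In the semidefinite case, a diagonal argument gives a subsequence along which all coarsened arrays converge. The limits are semidefinite and consistent across resolutions, and their tables $N_t$ are those of $\Pi$. Their tables $C_c$ define a probability measure $\mu$ on $\Xi\times\Omega^2$.

The condition $\Sigma_c(\mathbf 1,-\mathbf 1)^\top=0$ shows that $\mu$ has the $(X,Y_t)$-marginals of $\Pi$. Hence it is concentrated on $\mathbb R^d\times\mathbb R^2$. Positive semidefiniteness gives (5) for functions that are constant on products of cells and bins. Such functions are dense in $L^2$ of the marginals, and both sides of (5) are continuous in these norms. Thus $\mu$ is admissible, and Theorem 3(ii) supplies $\Pi'$. ∎

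We now prove the theorem.

*Lower bound.* The data have the same distribution under all equivalent populations. If we generate them from $U$, a valid procedure becomes a rule that competes in the definition of $L$. This proves the first claim of (i).

Suppose that the second claim fails. Replace the interval by a single point whenever its conditional expected length exceeds $L-\epsilon$. This gives rules of length at most $L-\epsilon$ and miscoverage at most $\alpha+o(1)$, uniformly over equivalent populations. Using $[-\rho,\rho]$ with a suitable probability $o(1)$ restores the level and adds $o(1)$ to the length. This contradicts the definition of $L$.

*Validity.* Each table $N_t$ has at most $\sqrt n$ entries, so $\mathbb E\|\hat N_t-N_t\|_1\le n^{-1/4}$. Changing one patient changes this norm by at most $2/n$. By McDiarmid's inequality, the event
$$
E_n=\{\|\hat N_t-N_t\|_1\le\eta_n\text{ for both }t\}
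$$
has probability at least $1-n^{-2}$. On $E_n$, the set $\mathcal S_n$ contains the array of every population equivalent to $\Pi$. The selected rule then has miscoverage at most $\alpha-n^{-2}$ under each of them. This proves validity of both procedures. It also shows that, on $E_n$, the reported interval has conditional expected length at least $L$.

*Length.* By the Borel–Cantelli lemma, almost surely $E_n$ occurs for all large $n$. Fix such a realization and take $G$, $\delta$ and $j$ from Lemma 2. At finer resolutions $G$ is still a grid rule, and coarsening an array to resolution $j$ can only increase $\operatorname{err}(G,\cdot)$.

We claim that $G$ satisfies the constraint in step 3 for all large $n$. Otherwise there are arrays in $\mathcal S_n$, for infinitely many $n$, whose coarsenings have error greater than $\alpha-n^{-2}$. Their tables $N_t$ are within $2\eta_n$ of those of $\Pi$. Lemma 3 gives an equivalent population with error at least $\alpha$ at resolution $j$, contradicting Lemma 2.

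On $E_n$, the empirical and true mean lengths of any grid rule differ by at most $2j_n\eta_n$. This tends to zero, since $j_n=O(\log n)$. The selected rule therefore has length at most $L+5\epsilon+4j_n\eta_n$ for large $n$. As $\epsilon$ was arbitrary, (8) follows, both for $\Gamma^O$ and in the cases of (iii).

Finally, if one arm is explained, Theorem 3 shows that all equivalent populations give the same distribution to $(X,\tau)$. Hence $L$ is the oracle length. ∎

### A.6 Proof of Proposition 1

The population with $\theta_{-1}=-\theta_1$ is equivalent to $\Pi$. Under it, $\tau-f(X,1)+f(X,-1)$ is $N(0,2+2r)$ and independent of $X$. The lower bound follows as in Section A.1.

For the upper bound we use the theorem of Zheng and Zhou (2026): an infinite exchangeable sequence of real random variables whose first two terms are jointly Gaussian is a Gaussian process. Take any equivalent population and apply this theorem, given $X$, to an infinite sequence of independent draws from $P_t$. The distribution of the sequence determines that of $P_t$. Hence $P_t=N(f(X,t)+\theta_t,1-r)$ with $\theta_t\sim N(0,r)$ given $X$.

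Put $\sigma^2=2(1-r)$. Given the patient, the interval $f(X,1)-f(X,-1)+[-q,q]$ has miscoverage
$$
\Phi\Big(\frac{\theta_1-\theta_{-1}-q}\sigma\Big)+\Phi\Big(\frac{\theta_{-1}-\theta_1-q}\sigma\Big).
$$
Let $\Psi(y)=\Phi(y)$ for $y\le0$ and $\Psi(y)=1/2+y/\sqrt{2\pi}$ for $y>0$. This function is convex, and
$$
0\le\Psi(y)-\Phi(y)\le\frac{y_+^3}{6\sqrt{2\pi}}.
$$
Bound $\Phi$ by $\Psi$, write $\theta_1-\theta_{-1}$ as the average of $2\theta_1$ and $-2\theta_{-1}$, and use convexity. With $Z$ standard normal, the miscoverage is at most
$$
2\,\mathbb E\Psi\Big(\frac{2\sqrt rZ-q}\sigma\Big)
\le2\Phi\Big(\frac{-q}{\sqrt{2+2r}}\Big)+\frac1{3\sqrt{2\pi}}\Big(\frac{2r}{1-r}\Big)^{3/2}\mathbb E(Z-u)_+^3.
$$
The claim follows from
$$
\mathbb E(Z-u)_+^3\le\frac{e^{-u^2/2}}{\sqrt{2\pi}}\int_0^\infty y^3e^{-uy}\,dy=\frac{6e^{-u^2/2}}{\sqrt{2\pi}\,u^4}.\qquad∎
$$
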